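\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rk}{rank}

\begin{document}

\title{On the exact threshold for community detection in sparse stochastic blockmodel graphs with hidden vertex covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vertex covariates that influence edge formation are often recorded with error, or not at all. We determine what this costs in the two-block stochastic blockmodel with an additive binary covariate effect and bounded mean degree $d$. The threshold for recovering the blocks is $d\theta^2\kappa=1$, where $d\theta^2$ is their Kesten--Stigum ratio and $\log\kappa$ is a R\'enyi divergence rate of a hidden Markov chain built from the covariate. Above the threshold, a polynomial-time spectral algorithm succeeds for all parameters. At and below it, every estimator fails once $d$ exceeds an absolute constant, whatever the size of the covariate effect and the quality of the record. Strictly below it, local algorithms fail for every $d$. If the covariate is detectable but not exactly observed, the threshold lies strictly between the Kesten--Stigum bound and the threshold for an observed covariate, and it can improve on the former by an arbitrarily large factor. We deduce that observing the covariate is never worth more than six units of mean degree.
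\end{abstract}

\begin{IEEEkeywords}
Community detection, stochastic blockmodel, hidden covariate, Kesten--Stigum bound, spectral embedding, belief propagation.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{T}{he} edges of a network usually have more than one cause. Connections in a brain depend on both hemisphere and tissue type, and friendships depend on both shared interests and demography. When one such factor is the object of study, the others are a nuisance. The analyst would like to know whether the nuisance has to be measured, or whether the graph contains enough information to adjust for it.

Mu, Mele, Hao, Cape, Athreya and Priebe~\cite{Mu} studied this question for a stochastic blockmodel (SBM) in which a shared covariate value adds $\beta$ to the edge probability~\cite{Mele}. They compared a spectral algorithm that sees only the adjacency matrix with one that also sees the covariate and subtracts its effect. A ratio of Chernoff informations of Gaussian limits, for dense graphs, usually favored the second. This leaves open how much of the difference is due to the algorithms and how much to the data. Note that the covariate here is independent of the blocks, unlike in covariate-assisted clustering~\cite{BVR} and the contextual SBM~\cite{DSMM}, where it is a second measurement of them.

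In graphs of bounded mean degree such questions have sharp answers. Without covariates, two blocks can be recovered better than by chance exactly above the Kesten--Stigum (KS) bound~\cite{DKMZ,MNS15,Mas,MNS18}. The KS bound is also exact for three and four symmetric blocks at large degree~\cite{MSS}. Recent preprints remove the degree restriction for three states and for the ferromagnetic four-state tree model~\cite{OAI}. In a general SBM, the eigenvectors whose eigenvalues exceed the KS bound can be estimated efficiently~\cite{BLM,AS}. An exactly observed binary covariate acts as an edge label, and the threshold is then the weighted KS bound of the labelled SBM~\cite{HLM,LMX,SM}. Each of these thresholds marks the instability of an uninformative fixed point of belief propagation (BP); see~\cite{RSZ}.

A hidden covariate falls outside these results. The graph is then a four-block SBM, and the covariate may be above its KS bound while the blocks of interest are far below theirs. The theory above guarantees only that the covariate is detected. But partial knowledge of the covariate indicates which edges are informative about the blocks, and knowledge of the blocks in turn improves the estimate of the covariate. The relevant transition is thus a second one, out of a BP fixed point that is already informative.

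In this article we locate that transition, for a covariate that is hidden, missing at random, or misclassified. We give a spectral algorithm that reaches it for all parameters, and we prove that it is the information-theoretic threshold for all degrees above an absolute constant. We know of no earlier sparse blockmodel in which a threshold of this second kind has been determined exactly.

Several ingredients are borrowed. We use the uniqueness theorem of Yu and Polyanskiy~\cite{YP} for the BP fixed point of the covariate. Refining a rough estimate by BP is due to~\cite{MNS16}, and controlling BP with the Bhattacharyya coefficient follows~\cite{ACGP}. Path and distance matrices appear in~\cite{Mas,SM19}, and held-out edges in~\cite{HS}. The new steps are a variational formula for the threshold, an interpolation that controls the feedback between blocks and covariate, and a compression procedure that yields a spectral algorithm from second moments alone.

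Section~\ref{sec:2} sets up the model and Section~\ref{sec:3} describes the algorithms. Section~\ref{sec:4} states the results, Section~\ref{sec:5} illustrates them, and Section~\ref{sec:6} records what remains open. All proofs are in the appendices.

\section{Models and Belief Propagation}\label{sec:2}

We use the sparse form of the two-block homogeneous model with one binary covariate~\cite[Example~3]{Mu}.

\begin{definition}[Sparse SBM with a Vertex Covariate]
Fix $a>b>0$ and $\beta>0$. The blocks $\sigma_i$ and covariates $z_i$, $1\le i\le n$, are independent uniform signs. Given these labels, edges are independent. The pair $ij$ is an edge with probability $a/n$ if $\sigma_i=\sigma_j$ and $b/n$ otherwise, plus $\beta/n$ if $z_i=z_j$. Equivalently, the adjacency matrix $\mathbf A$ has edge probabilities
\begin{equation}
\mathbf P_{ij}=\frac dn\,(1+\theta\sigma_i\sigma_j+\eta z_iz_j),\qquad
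d=\frac{a+b+\beta}2,\quad \theta=\frac{a-b}{2d},\quad \eta=\frac{\beta}{2d}.
\end{equation}
Thus $\theta,\eta>0$ and $\theta+\eta<1$.
\end{definition}

\begin{definition}[Covariate Record]
Let $\omega$ be a symmetric, finitely supported law on $[-1,1]$. Given the labels, the records $Y_i$ are independent of each other and of $\mathbf A$, and $Y_i$ has law $(1+z_iv)\,\omega(dv)$. In particular $\E[z_i\mid Y_i]=Y_i$.
\end{definition}

\begin{example}
Let $\mu_\pm$ be the uniform law on $\{-1,1\}$. The covariate is \emph{hidden} if $\omega=\delta_0$ and \emph{observed} if $\omega=\mu_\pm$. Mixtures of the two describe values missing at random. The uniform law on $\{\pm(1-2p)\}$ describes misclassification with probability $p$.
\end{example}

\begin{definition}[Weak Recovery]
A possibly randomized estimator $\widehat{\bm\sigma}(\mathbf A,\mathbf Y)\in\{\pm1\}^n$ achieves weak recovery if $\liminf_n \E|\widehat{\bm\sigma}^\top\bm\sigma|/n>0$. Weak recovery is impossible if $\E|\widehat{\bm\sigma}^\top\bm\sigma|/n\to0$ for every estimator. The parameters $d,\theta,\eta,\omega$ are fixed and known.
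\end{definition}

The labelled neighborhood of a vertex converges to a Galton--Watson tree with root $o$ and Poisson$(d)$ offspring. A child of a vertex labelled $(\sigma,z)$ has label $(\sigma',z')$ with probability $(1+\theta\sigma\sigma'+\eta zz')/4$. Vertex averages of bounded functions of neighborhoods of fixed radius converge in probability to their expectations on this tree~\cite{MNS15,BLM}. The covariates alone form a binary broadcast process on the tree, whose posterior means obey the following recursion.

\begin{definition}[Covariate Recursion]
Let $\mu'$ be a symmetric law on $[-1,1]$. Draw a uniform sign $z$, its record $Y$, and a Poisson process $\{h_j\}$ with intensity $d(1+\eta zh)\,\mu'(dh)$. Then $\B\mu'$ is the law of
\begin{equation}\label{eq:bp}
H=\E[z\mid Y,\{h_j\}]=\tanh\Big(\artanh Y+\sum_j\artanh(\eta h_j)\Big).
\end{equation}
\end{definition}

Write $\succeq$ for the convex order on laws. Additional data increase the law of a posterior mean in this order. The map $\B$ is weakly continuous, jointly with $d$, and it preserves $\succeq$ by Blackwell's theorem. Hence $\B^k\mu_\pm$ decreases to a fixed point, which we call $\mu$. It describes what can be learned about $z_o$ from the records and from distant covariates. It does not depend on $\theta$, and it equals $\delta_0$ exactly when $\omega=\delta_0$ and $d\eta^2\le1$; see~\cite{EKPS,MNS15}.

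\begin{theorem}[Yu and Polyanskiy {\cite[Theorem~1]{YP}}]\label{thm:YP}
The map $\B$ has at most one symmetric fixed point other than $\delta_0$, and $\B^k\mu'\to\mu$ weakly for every symmetric $\mu'\ne\delta_0$.
\end{theorem}

Throughout we write
\begin{equation}
s=d\eta^2,\qquad q=\int h^2\,\mu(dh),\qquad K=\frac1{1-\eta},\qquad
Z=e^{-(s-1)_+/2}\int\sqrt{1-v^2}\,\omega(dv).
\end{equation}

\begin{definition}[Path Likelihood]
Let $\zeta_1,\zeta_2,\dots$ be the stationary symmetric Markov chain on $\{\pm1\}$ with $\E\zeta_1\zeta_2=\eta$. For a symmetric law $\mu'$, set $\Lambda_0(\mu')=1$ and
\begin{equation}
L(h_1,\dots,h_k)=\E\prod_{l=1}^k(1+\zeta_lh_l),\qquad
\Lambda_k(\mu')=\int\frac{\mu'(dh_1)\cdots\mu'(dh_k)}{L(h_1,\dots,h_k)}.
\end{equation}
\end{definition}

\section{Model-based Spectral Inference}\label{sec:3}

We adjust for the covariate one path at a time, giving each path the weight $1/L$. The spectral embedding of the resulting matrix has dimension $\delta n$ for a small $\delta$. Held-out edges then reduce the dimension to three.

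Fix a small $\varepsilon>0$ and assign the edges independently to pieces. The piece $G_0$ has rate $1-3\varepsilon$, the piece $G_1$ has rate $\varepsilon$, and for $r\ge1$ each of $G_{2,r}$ and $G_{3,r}$ has rate $\varepsilon2^{-r}$. Then $G_0$ follows our model with degree $d'=(1-3\varepsilon)d$. The tuning constants below do not depend on $n$ and are chosen in Appendix~\ref{app:C}.

\begin{algo}[Spectral compression]\label{alg:1}
\emph{Input:} an $n\times n$ matrix $\mathbf W$, a constant $c>0$, and the adjacency matrices $\mathbf A_r$ of unused pieces with rates $\varepsilon2^{-r}$.
\begin{enumerate}
\item Let $\bm\Pi_0$ project onto the left singular vectors of $\mathbf W$ with singular value above $1/4$.
\item For $r=1,\dots,\lceil\log_2\log_2n\rceil+1$, form $\mathbf M_r=\bm\Pi_{r-1}\mathbf A_r\bm\Pi_{r-1}/(d\varepsilon2^{-r})$. Let $\bm\Pi_r$ project onto its eigenvectors whose eigenvalues exceed $\lambda_r=c\min(\theta,\eta)2^{-r}/4$ in modulus.
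\item Pick a random member of an orthonormal basis of the last subspace, or zero if that subspace is trivial. Multiply it by $\sqrt{cn/24}$, clip its entries to $[-1,1]$, and return the result $\mathbf w$.
\end{enumerate}
\end{algo}

\begin{algo}[Estimation from the graph and a record]\label{alg:2}
\emph{Input:} $\mathbf A$, $\mathbf Y$, and constants $R,k,n_0,c$.
\begin{enumerate}
\item Call $i$ regular if its ball of radius $k+R$ in $G_0$ is a tree with at most $n_0$ vertices.
\item For each regular $i$ and each path $i=i_0,\dots,i_k=j$ in $G_0$, delete the edges of the path. Compute the message $H_l$ at $i_l$ by $R$ rounds of \eqref{eq:bp}, started from zero, on the subtree that remains attached to $i_l$.
\item With $\mu_R=\B^R\delta_0$ computed at degree $d'$, set
\[
\mathbf W_{ij}=\big[(d'\theta)^k\,\Lambda_{k+1}(\mu_R)\,L(H_0,\dots,H_k)\big]^{-1}.
\]
Set all other entries to zero.
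\item Run Algorithm~\ref{alg:1} with the pieces $G_{2,r}$. Return independent signs with means $w_i$.
\end{enumerate}
\end{algo}

If the covariate is hidden and $s\le1$, we use Algorithm~\ref{alg:2} as it stands, and $L\equiv1$. If it is hidden and $s>1$, we first manufacture a weak record from the graph.

\begin{algo}[Estimation from the graph alone]\label{alg:3}
\emph{Input:} $\mathbf A$ and a constant $\gamma>0$.
\begin{enumerate}
\item Build $\mathbf W$ as above with $L\equiv1$, $\Lambda_{k+1}=1$, and $\eta$ in place of $\theta$. Run Algorithm~\ref{alg:1} with the pieces $G_{3,r}$ to obtain $\mathbf w$, whose average entry is $\bar w$.
\item Draw $\xi$ uniformly from $[-1,1]$, and draw independent signs $\widehat z_j$ with means $\xi(w_j-\bar w)/2$.
\item Set $Y_i=\eta\gamma\widehat z_j$ if $j$ is the only neighbor of $i$ in $G_1$, and $Y_i=0$ otherwise.
\item Run Algorithm~\ref{alg:2} with this record. Return its output or $\widehat{\mathbf z}$, each with probability $1/2$.
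\end{enumerate}
\end{algo}

\section{Spectral Inference Performance}\label{sec:4}

\subsection{Covariate Gain}

\subsubsection{Main idea}
Take a path of length $k$, and let $H_0,\dots,H_k$ summarize what the rest of the tree reveals about the covariates on it. Given these messages, the blocks at the two ends have correlation $\theta^k/L(H_0,\dots,H_k)$. The mean square of this correlation is $\theta^{2k}\Lambda_{k+1}(\mu)$, and there are about $d^k$ such paths. So the growth rate of $\Lambda_k(\mu)$ should multiply the KS ratio $d\theta^2$.

Now $\Lambda_k$ is the Chernoff integral $\int f_1^tf_2^{1-t}$ at $t=2$, where $f_1$ is the law of independent messages and $f_2=Lf_1$ is their hidden Markov law along a path. Its exponential rate is therefore a R\'enyi divergence rate of order two.

\subsubsection{Mathematical details}

\begin{proposition}\label{prop:kappa}
For every symmetric law $\mu'$ on $[-1,1]$, the limit $\kappa(\mu')=\lim_k\Lambda_k(\mu')^{1/k}$ exists, and for all $k\geq0$
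\begin{equation}\label{eq:sandwich}
(1-\eta^2)\,\kappa(\mu')^k\le\Lambda_k(\mu')\le\kappa(\mu')^k .
\end{equation}
Moreover
\begin{equation}\label{eq:var}
\kappa(\mu')=\sup_\nu\frac{\E\big[\big(1+\eta^2hh'+\eta H(h+h')\big)^{-1}\big]}{\E\big[(1+\eta hh')^{-1}\big]},
\end{equation}
where $\nu$ ranges over symmetric laws on $[-1,1]$, and $h,h'\sim\nu$ and $H\sim\mu'$ are independent. The function $\kappa$ is weakly continuous and nondecreasing in the convex order. It satisfies $1\le\kappa(\mu')\le(1-\eta^2)^{-1}$, with equality on the left exactly for $\mu'=\delta_0$ and on the right exactly for $\mu'=\mu_\pm$.
\end{proposition}

We call $\kappa=\kappa(\mu)$ the \emph{covariate gain} and define
\begin{equation}
\rho=d\theta^2\kappa .
\end{equation}

\subsection{The Threshold}

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(i)] If $\rho>1$, the algorithms of Section~\ref{sec:3} achieve weak recovery in polynomial time.
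\item[(ii)] If $\rho\le1$, weak recovery is impossible under any one of the following conditions:
\[
\text{(a) } d\ge10^4;\qquad
\text{(b) } 1400\,\eta^2K^{15}\sqrt Z\le1;\qquad
\text{(c) } \omega=\delta_0\text{ and }d\eta^2\le1.
\]
\end{enumerate}
In particular, for $d\ge10^4$ and all $\theta,\eta,\omega$, weak recovery is possible if and only if $\rho>1$.
\end{theorem}

The constants are not optimized. Condition (b) holds at any degree if the record is accurate enough. For an observed covariate $Z=0$, and we obtain the known threshold $d\theta^2=1-\eta^2$. Part (ii) is proved in Appendix~\ref{app:B} and part (i) in Appendix~\ref{app:C}.

For the remaining parameters, $\rho=1$ is still a barrier in the sense of robust reconstruction and local algorithms~\cite{JM,KMS}.

\begin{theorem}\label{thm:local}
Let $\rho<1$, with $d$ arbitrary. On the limiting tree, reveal the records, the covariates at depth $\ell$, and each block label at depth less than $k$ independently with probability $\epsilon$. Let $x_{k,\ell}(\epsilon)$ be the second moment of the posterior mean of $\sigma_o$. Then
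\[
\lim_{\epsilon\to0}\ \sup_k\ \lim_{\ell\to\infty}x_{k,\ell}(\epsilon)=0 .
\]
\end{theorem}

Thus no algorithm of bounded radius, BP included, can amplify a vanishing fraction of known block labels when $\rho<1$.

\subsection{The Value of Observing the Covariate}

The counterpart of the Chernoff ratio of~\cite{Mu} is the value of $\rho$ for a hidden covariate divided by its value for an observed one. This ratio is $\rho^*=(1-\eta^2)\kappa$, with $\kappa$ computed for $\omega=\delta_0$.

\begin{corollary}\label{cor:six}
We always have $\rho^*<1$. If weak recovery is possible with the covariate observed, then $\rho^*\ge1-6/d$. Consequently, for fixed $\theta$ and $\eta$, if any estimator succeeds at mean degree $d$ with the covariate observed, then a polynomial-time algorithm succeeds at mean degree $d+6$ from the adjacency matrix alone.
\end{corollary}

\section{Examples}\label{sec:5}

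\begin{example}[Strong Covariate]
Take $a=9$, $b=1$, $\beta=90$, so that $d=50$, $\theta=0.08$, $\eta=0.9$. The KS ratio of the blocks is $0.32$, yet Corollary~\ref{cor:six} gives $\rho>1.48$ with the covariate hidden. More generally, fix $a,b$ with $(a-b)^2>4(a+b)$ and let $\beta\to\infty$. The KS ratio tends to zero, while the blocks remain efficiently recoverable from $\mathbf A$ alone.
\end{example}

\begin{example}[Equal Effects]
Let $\theta=\eta$. By Theorem~\ref{thm:main}, the critical degree is $\theta^{-2}$ for a hidden covariate and $\theta^{-2}-1$ for an observed one. Hence the six in Corollary~\ref{cor:six} cannot be replaced by a number below one.
\end{example}

\section{Discussion}\label{sec:6}

In this model, measuring the covariate always raises $\rho$, but it saves only a bounded number of edges per vertex. Adjusting for the covariate matters much more. It improves on the KS bound by the unbounded factor $\kappa$, and it can be done without any measurement.

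Our converse is incomplete in one respect. When $d<10^4$ and neither (b) nor (c) holds, we have not excluded recovery by a global method in the window $1-\eta^2<d\theta^2\le1/\kappa$. We conjecture that Theorem~\ref{thm:main}(ii) holds there too. Covariates with many categories are a separate problem. Their own transition can be discontinuous~\cite{RSZ}, and the stability estimate in Lemma~\ref{lem:stab} should then fail.

\appendices

\section{Covariate Gain}\label{app:A}

We begin with two estimates:
\begin{equation}\label{eq:basic}
s(1-q)\le1,\qquad\text{and}\qquad \E\sqrt{1-H^2}\le Z\ \text{ if $H\sim\B\mu'$ with $\mu'\succeq\mu$.}
\end{equation}
Let $\mu'$ have second moment $q'$. Given $z$, the statistic $\sum_jh_j$ has mean $d\eta q'z$ and variance $dq'$. Comparison with the best linear estimator shows that $\B\mu'$ has second moment at least $sq'/(1+sq')$. So the bound $q'\ge1-1/s$ is preserved along the sequence $\B^k\mu_\pm$, which proves the first estimate.

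Next, $\E\sqrt{1-H^2}$ is the Bhattacharyya coefficient between the laws of the data given $z=1$ and given $z=-1$. It equals
\[
\int\sqrt{1-v^2}\,\omega(dv)\cdot\exp\Big(-d\int\big(1-\sqrt{1-\eta^2h^2}\big)\mu'(dh)\Big).
\]
The exponential is at most $e^{-sq'/2}$, and $sq'\ge sq\ge(s-1)_+$. This proves the second.

\subsection{Proof of Proposition~\ref{prop:kappa}}

For finite symmetric measures on $[-1,1]$ define
\begin{equation}
\langle\nu,\nu'\rangle=\iint\frac{\nu(dh)\,\nu'(dh')}{1+\eta hh'}=\sum_{j\ge0}\eta^{2j}\int h^{2j}d\nu\int h^{2j}d\nu' .
\end{equation}
This form is positive semidefinite. For positive measures with masses $|\nu|$ and $|\nu'|$, it lies between $|\nu||\nu'|$ and $|\nu||\nu'|/(1-\eta^2)$. Define an operator $T$ by
\[
\int f\,d(T\nu)=\iint f\Big(\frac{H+\eta h}{1+\eta hH}\Big)\frac{\nu(dh)\,\mu'(dH)}{1+\eta hH}.
\]
Then
\begin{equation}\label{eq:T}
\langle T\nu,\nu'\rangle=\iiint\frac{\nu(dh)\,\nu'(dh')\,\mu'(dH)}{1+\eta^2hh'+\eta H(h+h')},
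\end{equation}
so $T$ is self-adjoint for the form.

Cutting the Markov chain at one edge gives
\begin{equation}\label{eq:cut}
L(\mathbf h,\mathbf h')=L(\mathbf h)L(\mathbf h')(1+\eta ff'),
\end{equation}
where $f,f'\in[-1,1]$ are the posterior means of the two states next to the cut, each computed from its own side. Also $L(h)=1$ for a single argument. By induction, $T^k\delta_0$ is the image of $L^{-1}\mu'^{\otimes k}$ under the posterior mean of the last state. Hence
\[
|T^k\delta_0|=\Lambda_k,\qquad \Lambda_{j+k}=\langle T^j\delta_0,T^k\delta_0\rangle,\qquad |T^k\nu|\le K\Lambda_k|\nu| .
\]
Thus $\Lambda_j\Lambda_k\le\Lambda_{j+k}\le\Lambda_j\Lambda_k/(1-\eta^2)$. Fekete's lemma gives the limit and \eqref{eq:sandwich}.

For a positive symmetric $\nu\ne0$, put $c_k=\langle T^k\nu,\nu\rangle/\langle\nu,\nu\rangle$. Cauchy--Schwarz gives $c_k^2\le c_{2k}$, so $c_1\le c_k^{1/k}$ whenever $k$ is a power of two. Since $c_k=O(\kappa(\mu')^k)$, we obtain
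\begin{equation}\label{eq:ray}
\langle T\nu,\nu\rangle\le\kappa(\mu')\,\langle\nu,\nu\rangle .
\end{equation}
Conversely, $\nu=\sum_{k<J}\kappa(\mu')^{-k}T^k\delta_0$ has mass of order $J$, while $T\nu-\kappa(\mu')\nu$ has bounded total variation. Its quotient $c_1$ is $\kappa(\mu')+O(1/J)$. This proves \eqref{eq:var}.

The numerator in \eqref{eq:var} is the mean of a convex function of $H$, which gives monotonicity. By \eqref{eq:sandwich}, $\kappa$ is a uniform limit of the continuous functions $\Lambda_k^{1/k}$. Finally, \eqref{eq:sandwich} with $k=1$ gives the two bounds on $\kappa$. With $k=2$ it gives $\langle\mu',\mu'\rangle\le\kappa(\mu')^2\le\langle\mu',\mu'\rangle/(1-\eta^2)$, so equality forces $\mu'=\delta_0$ or $\mu'=\mu_\pm$, respectively. In those two cases $\Lambda_k=1$ and $\Lambda_k=(1-\eta^2)^{1-k}$ for $k\geq1$. \qed

\subsection{Proof of Corollary~\ref{cor:six}}

With a hidden covariate, an isolated root has $H=0$. So $\mu\ne\mu_\pm$ and $\rho^*<1$. Taking $\nu=\mu_\pm$ in \eqref{eq:var} gives, for $H\sim\mu$,
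\[
1-\rho^*\le\frac{1+\eta^2}2\,\E\,\frac{4\eta^2(1-H^2)}{(1-\eta^2)^2+4\eta^2(1-H^2)} .
\]
If $\eta^2\le1/3$, then \eqref{eq:basic} gives $d(1-\rho^*)\le2(1+\eta^2)(1-\eta^2)^{-2}s(1-q)\le6$.

Let $\eta^2>1/3$. By the arithmetic--geometric mean inequality, the fraction inside the expectation is at most $\eta\sqrt{1-H^2}/(1-\eta^2)$. Recovery with an observed covariate requires $d\theta^2>1-\eta^2$ by Theorem~\ref{thm:main}. As $\theta<1-\eta$, this implies $(1-\eta^2)^{-1}\le d/(1+\eta)^2$. Therefore
\[
d(1-\rho^*)\le\frac{1+\eta^2}{2\eta^3(1+\eta)^2}\,s^2e^{-(s-1)/2}\le1.4\cdot16e^{-3/2}<6 .
\]
Applying the bound at degree $d+6$ gives $\rho\ge d\theta^2/(1-\eta^2)>1$ at that degree, and Theorem~\ref{thm:main}(i) applies. \qed

\section{Impossibility Below the Threshold}\label{app:B}

\subsection{Reduction to a Fixed Point}

Let $Q$ be a law of $(m,h)\in[-1,1]^2$ that is invariant under changing the sign of either coordinate. Draw a uniform label $(\sigma,z)$. Observe its record $Y$ and a Poisson process $\{(m_j,h_j)\}$ with intensity
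\begin{equation}\label{eq:exp}
d(1+\theta\sigma m+\eta zh)\,Q(dm,dh).
\end{equation}
Let $\B Q$ be the law of the pair of posterior means of $\sigma$ and $z$. This map is weakly continuous, and $\B(\delta_0\otimes\mu')=\delta_0\otimes\B\mu'$. Call $Q$ \emph{admissible} if its second marginal $\mu'$ satisfies $\mu'\succeq\mu$.

On the tree, reveal the records and all labels at depth at least $k$. By Bayes' rule, the posterior means of $(\sigma_o,z_o)$ have law $Q_k=\B^k(\mu_\pm\otimes\mu_\pm)$. They form a reverse martingale, so $Q_k$ converges to a fixed point $Q_\infty$. Discarding the revealed block labels shows that $Q_\infty$ is admissible.

It suffices to prove that $m=0$ under $Q_\infty$. To see this, reveal in the graph all labels at distance at least $k$ from vertex $1$. With high probability these include $\sigma_2$, and $\sum_i\sigma_i$ and $\sum_iz_i$ are $o(n)$. The non-edges at each unrevealed vertex then contribute a factor $e^{-d}(1+o(1))$ to the likelihood, whatever its label. The posterior therefore converges to that on the tree, and
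\[
\limsup_n\E\big|\E[\sigma_1\sigma_2\mid\mathbf A,\mathbf Y]\big|\le\int|m|\,dQ_k\qquad\text{for every }k .
\]
The left side bounds $\limsup_n\E(\widehat{\bm\sigma}^\top\bm\sigma)^2/n^2$ for every estimator.

\subsection{Revealing the Block Information Gradually}

Assume $d\theta^2\le1$, as we may since $\kappa\ge1$. Fix an admissible $Q$ with second marginal $\mu'$, and put
\[
x=\int m^2dQ,\qquad y=d\theta^2x\le1,\qquad \nu(dh)=\int_m m^2\,Q(dm,dh).
\]
Let $\nu^+$ be the measure defined in the same way from $\B Q$.

Give the points of \eqref{eq:exp} independent uniform marks in $[0,1]$. Let $\cH_r$ be generated by $Y$, the marks, all pairs $(|m_j|,h_j)$, and the signs $\varsigma_j$ of those $m_j$ whose marks are at most $r$. Write $\tau_j=\theta|m_j|$ and $u_j=\eta h_j$. Given $\cH_0$ and $(\sigma,z)$, the signs are independent with means $\sigma\tau_j/(1+u_jz)$.

Let $p=p_r$ be the posterior of $(\sigma,z)$ given $\cH_r$, and let $p_\pm$ be its marginal for $z$. Let $M_r$ and $H_r$ be the posterior means of $\sigma$ and $z$. Then $M_0=0$, $H_0\sim\B\mu'$, and $(M_1,H_1)\sim\B Q$. The posterior mean of $\sigma$ given $\cH_r$ and $z=\pm1$ is
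\[
M^\pm=\tanh\sum_{j:\ \text{mark}\le r}\varsigma_j\artanh\frac{\tau_j}{1\pm u_j}.
\]
Set
\[
S=(M^+)^2+(M^-)^2,\qquad D=\E H_1^2-q .
\]
We often use that $1+v\in[1/K,K]$ for $|v|\le\eta$.

\begin{lemma}\label{lem:S}
For all $r\in[0,1]$ we have $\E M_r^2\ge ry/2$, $\ \E S\le8K^2y$, and $\E[p_+p_-S]\le4K^2Zy$.
\end{lemma}

\begin{proof}
Given the label, the sum of the $m_j$ with marks at most $r$ has mean $rd\theta x\sigma$ and variance $rdx$. Hence $\E M_r^2\ge ry/(1+ry)\ge ry/2$.

Let $\Gamma=K^2\sum_j\tau_j^2$. We claim that $\E[(M^\pm)^2\mid\cH_0,\sigma,z]\le4\Gamma$. This is trivial if $\Gamma\ge1/4$. Otherwise every argument $t$ of $\artanh$ is at most $1/2$, so $\artanh t\le1.1t$. The sum inside $\tanh$ then has second moment at most $1.21(\Gamma+\Gamma^2)\le4\Gamma$. Since $\E\Gamma=K^2y$, the second assertion follows.

For either sign, $\E[p_\pm S\mid\cH_0]=\E[\bm1\{z=\pm1\}S\mid\cH_0]\le4\Gamma(1\pm H_0)$. Taking the smaller bound,
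\[
\E[p_+p_-S\mid\cH_0]\le4\Gamma\sqrt{1-H_0^2}.
\]
Adding a point with parameter $u=\eta h$ multiplies $\sqrt{1-H_0^2}$ by $\sqrt{1-u^2}/(1+uH_0)$. The intensity of that point carries the factor $1+uz$, whose posterior mean is $1+uH_0$. The Mecke formula~\cite{LP} and \eqref{eq:basic} therefore give $\E[\Gamma\sqrt{1-H_0^2}]\le K^2y\,\E\sqrt{1-H_0^2}\le K^2yZ$.
\end{proof}

For $|g|\le\eta$, let $\E^g$ denote expectation when the prior of the label is tilted by $1+gz$. Draw $(m,h)\sim Q$ independently of everything else, and set
\[
\tau=\theta|m|,\quad u=\eta h,\quad \psi=\frac{\sigma}{1+uz},\quad N=1+gu+(g+u)H_r,\quad
\pi(\sigma,z)=\frac{p_r(\sigma,z)(1+gz)(1+uz)}N .
\]
Here $\pi$ is a probability measure and $K^{-2}\le N\le K^2$.

\begin{lemma}\label{lem:int}
For every function $\phi(\sigma,z)$,
\[
\E^g\big[\E^g[\phi\mid\cH_1]^2\big]-\E^g\big[\E^g[\phi\mid\cH_0]^2\big]=d\int_0^1\E[NJ(\phi)]\,dr,
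\qquad J(\phi)=\frac{\tau^2\Cov_\pi(\phi,\psi)^2}{1-\tau^2(\E_\pi\psi)^2}.
\]
Moreover $J(\phi)\le\Var_\pi\phi$.
\end{lemma}

\begin{proof}
Suppose that the current posterior is $\pi$, and reveal a sign $\varsigma$ with conditional mean $\tau\psi$. The new posterior mean of $\phi$ has variance $\Cov(\phi,\varsigma)^2/\Var\varsigma=J(\phi)$, which is at most $\Var_\pi\phi$.

Reveal the signs in the order of their marks. By orthogonality of martingale increments, the left side of the identity is the expected sum of these variances. Just before the sign of a point with mark $r$ is revealed, the tilted posterior is $\pi$, with $p_r$ computed from the other points. The Mecke formula turns the expected sum into $d\int_0^1\E[(1+gz)(1+uz)J(\phi)]\,dr$. Conditioning on $\cH_r$ replaces $(1+gz)(1+uz)$ by $N$.
\end{proof}

The following inequality is the core of the argument. Its first term is the linearized recursion. The next two bound the effect of what the blocks reveal about the covariate, and the last is the loss from redundancy among neighbors.

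\begin{proposition}\label{prop:step}
For admissible $Q$ and $d\theta^2\le1$,
\begin{equation}\label{eq:step}
\langle\nu^+,\nu\rangle\le\rho\,\langle\nu,\nu\rangle+d\theta^2x^2\Big(4\eta^2K^6D+128\eta^2K^6Zy-\frac{y}{8K^6}\Big).
\end{equation}
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:int} to $\phi=\sigma/(1+gz)$. Since $\E^g[\phi\mid\cH_r]=M_r/(1+gH_r)$,
\begin{equation}\label{eq:F}
\E\frac{M_1^2}{1+gH_1}=d\int_0^1\E[NJ(\phi)]\,dr .
\end{equation}

We first bound the integrand pointwise. In $L^2(\pi)$ the inner product of $\phi$ and $\psi$ is $1/N$. So we can write
\[
\phi=\frac{e_1+\sqrt\chi\,e_2}{N\|\psi\|},\qquad e_1=\frac\psi{\|\psi\|},
\]
where $e_2$ is a unit vector orthogonal to $e_1$, or zero if $\chi=0$. Direct computation gives
\[
\chi=N^2\|\phi\|^2\|\psi\|^2-1=\frac{4p_+p_-(u-g)^2}{(1-u^2)(1-g^2)}\le16\eta^2K^2p_+p_- .
\]
Let $\alpha_i=\E_\pi e_i$. Both $e_i$ lie in the space of functions $\sigma f(z)$, and the projection of the constant $1$ onto that space is $\sigma M^z$. Bessel's inequality gives $\alpha_1^2+\alpha_2^2\le\E_\pi(M^z)^2$, which is less than $1$ and at most $S$.

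We have $N\Cov_\pi(\phi,\psi)=1-\alpha_1^2-\sqrt\chi\,\alpha_1\alpha_2$. Also $\tau\|\psi\|\le\theta K<1$, so $\tau^2(\E_\pi\psi)^2\le\alpha_1^2$. Therefore
\begin{align*}
N^2J(\phi)&\le\tau^2\Big(1-\alpha_1^2-2\sqrt\chi\,\alpha_1\alpha_2+\frac{\chi\alpha_1^2\alpha_2^2}{1-\alpha_1^2}\Big)\\
&\le\tau^2\Big(1-\frac{\alpha_1^2}2+2\chi\alpha_2^2+\chi\alpha_1^2\Big)
\le\tau^2\Big(1-\frac{\alpha_1^2}2+2\chi S\Big).
\end{align*}
Put $M_r'=\E[\sigma z\mid\cH_r]$. Then $\E_\pi\psi=(M_r+gM_r')/N$ and $\|\psi\|^2\le K^2/N$, so $\alpha_1^2/N\ge K^{-6}(M_r+gM_r')^2$. We conclude that
\begin{equation}\label{eq:point}
NJ(\phi)\le\theta^2m^2\Big(\frac1N+32\eta^2K^4p_+p_-S-\frac{(M_r+gM_r')^2}{2K^6}\Big).
\end{equation}

Now set $g=\eta h'$ and integrate \eqref{eq:F} against $\nu(dh')$. The left side becomes $\langle\nu^+,\nu\rangle$. On the right, the factor $m^2$ in \eqref{eq:point} turns the law of $h$ into $\nu$. It remains to bound the three terms in parentheses, integrated over $r$ and against $\nu\otimes\nu$, which has mass $x^2$.

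As a function of $H_r$, the term $1/N$ has second derivative at most $8\eta^2K^6$, so $4\eta^2K^6H_r^2-1/N$ is convex. The law of $H_r$ dominates $\B\mu'\succeq\mu$, and $\E H_r^2\le q+D$. Replacing that law by $\mu$ thus lowers $\E[1/N]$ by at most $4\eta^2K^6D$. By \eqref{eq:T} and \eqref{eq:ray} for the law $\mu$, the first term contributes at most $\kappa\langle\nu,\nu\rangle+4\eta^2K^6Dx^2$.

By Lemma~\ref{lem:S}, the second term contributes at most $128\eta^2K^6Zyx^2$. In the third, averaging over the sign of $g$ gives $M_r^2+g^2M_r'^2\ge M_r^2$, and $\int_0^1\E M_r^2\,dr\ge y/4$. It contributes at most $-yx^2/(8K^6)$.
\end{proof}

\subsection{Stability of the Covariate}

We next bound the extra covariate information $D$ at a fixed point. The bound has to be uniform near $s=1$, where the covariate recursion is barely contracting.

\begin{lemma}\label{lem:stab}
Suppose that $d\theta^2\le1$, condition (b) holds, and $Q=\B Q$ is admissible. Then $D\le9K^3\sqrt Z\,y$.
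\end{lemma}

\begin{proof}
We bound the two parts of $D=(\E H_1^2-\E H_0^2)+(\E H_0^2-q)$.

For the first, apply Lemma~\ref{lem:int} with $g=0$ and $\phi=z$. Writing $\pi_\pm$ for the marginal of $z$ under $\pi$, we have
\[
\Cov_\pi(z,\psi)^2=4\pi_+^2\pi_-^2\Big(\frac{M^+}{1+u}-\frac{M^-}{1-u}\Big)^2\le2K^2\pi_+\pi_-S,\qquad(\E_\pi\psi)^2\le K^2S .
\]
Since $J(z)=\tau^2\Cov_\pi(z,\psi)^2+\tau^2(\E_\pi\psi)^2J(z)$ and $J(z)\le4\pi_+\pi_-$, it follows that $J(z)\le6\tau^2K^2\pi_+\pi_-S$. Also $N\pi_+\pi_-=p_+p_-(1-u^2)/(1+uH_r)\le Kp_+p_-$. Lemma~\ref{lem:S} now gives
\begin{equation}\label{eq:source}
\E H_1^2-\E H_0^2\le24K^5Zy^2 .
\end{equation}

For the second part, note that $D=\int h^2\,d(\mu'-\mu)$ because $Q$ is a fixed point. Let $H\sim\B((1-t)\mu+t\mu')$ and $F(t)=\E H^2$, so that $F(0)=q$ and $F(1)=\E H_0^2$. Differentiate in the Poisson intensity and symmetrize in $h$. This gives
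\[
F'(t)=d\int\E\Big[\frac{(1-H^2)^2\eta^2h^2}{1-\eta^2h^2H^2}\Big](\mu'-\mu)(dh)
\le sD\,\E\Big[(1-H^2)^2\frac{1+3\eta^2H^2}{(1-\eta^2H^2)^3}\Big].
\]
The inequality uses $\mu'\succeq\mu$ and the fact that $h^2/(1-ch^2)$ has second derivative at most $2(1+3c)/(1-c)^3$ on $[-1,1]$.

Suppose that $\eta^2\le1/6$. For $w\in[0,1]$ we have $(1-w)(1+3\eta^2w)\le1-w/2\le(1-\eta^2w)^3$. Hence $F'\le sD(1-F)$. By concavity and \eqref{eq:basic},
\[
F(1)-q\le(1-q)(1-e^{-sD})\le1-e^{-s(1-q)D}\le1-e^{-D}\le D-D^2/3 .
\]
Suppose instead that $\eta^2>1/6$. By \eqref{eq:basic}, $F'\le4sK^3ZD$. Here $s\sqrt Z\le se^{-(s-1)_+/4}\le2$, and (b) gives $K^3\sqrt Z\le6/1400$. So again $F(1)-q\le D/2\le D-D^2/3$.

Adding \eqref{eq:source} yields $D^2\le72K^5Zy^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(ii)}

Let $\rho\le1$ and $Q=Q_\infty$. We must show that $x=0$.

\emph{Condition (b).} If $x>0$, then Lemma~\ref{lem:stab} bounds the expression in parentheses in \eqref{eq:step} by
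\[
\Big(164\eta^2K^9\sqrt Z-\frac1{8K^6}\Big)y<0 .
\]
Since $\nu^+=\nu$, we get $\langle\nu,\nu\rangle<\rho\langle\nu,\nu\rangle$, a contradiction.

\emph{Condition (a).} If $\eta\le1/2$, use $K\le e^{2\eta}$ and $30\eta\le600\eta^2+3/8$ to get
\[
1400\eta^2K^{15}\sqrt Z\le1400\eta^2e^{30\eta+1/4-2500\eta^2}\le1400e^{5/8}\eta^2e^{-1900\eta^2}\le\frac{1400e^{5/8}}{1900e}<1 .
\]
If $\eta>1/2$ and $K\le d$, the same quantity is at most $1400d^{15}e^{1/4-d/16}<1$. In both cases (b) holds. If $K>d$, then $d\theta^2<d/K^2<1-\eta^2$. Recovery is then impossible even with the covariate observed, by case (b) with $Z=0$.

\emph{Condition (c).} Here $d\theta^2\le1$ and $d\eta^2\le1$. Let $\Phi(v)=\sum_{k\ge1}v^{2k}/(2k(2k-1))$, the relative entropy of a sign with mean $v$ with respect to a uniform sign. As $\sigma$ and $z$ are independent, the mutual informations satisfy
\[
\int\big(\Phi(m)+\Phi(h)\big)dQ=I(\sigma;\cH_1)+I(z;\cH_1)\le I(\sigma,z;\cH_1)\le d\int\Phi(\theta m+\eta h)\,dQ .
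\]
The last expression is the relative entropy of \eqref{eq:exp} with respect to the Poisson process whose intensity is $d$ times $Q$.

Consider the map $(m,h)\mapsto(\theta m+\eta h,\theta m-\eta h)$, with weights $(\theta^2,\eta^2)$ on its domain and $(\frac12,\frac12)$ on its range. Its norm is $1$ on $L^2$ and $\theta+\eta$ on $L^\infty$. By the Riesz--Thorin theorem,
\[
\tfrac12(\theta m+\eta h)^{2k}+\tfrac12(\theta m-\eta h)^{2k}\le(\theta+\eta)^{2k-2}(\theta^2m^{2k}+\eta^2h^{2k}).
\]
Combining the last two displays gives
\[
\sum_{k\ge2}\frac{1-(\theta+\eta)^{2k-2}}{2k(2k-1)}\int(m^{2k}+h^{2k})\,dQ\le0 .
\]
Since $\theta+\eta<1$, we have $m=h=0$ almost surely. \qed

\subsection{Proof of Theorem~\ref{thm:local}}

Let $Q_k^\epsilon$ be the limit, as $\ell\to\infty$, of the law of the two posterior means at the root, and let $x_k=\int m^2dQ_k^\epsilon$. Then $Q_0^\epsilon=\delta_0\otimes\mu$. The laws $Q_k^\epsilon$ are admissible and increase with $k$ in the convex order. Moreover, $Q_{k+1}^\epsilon$ is within $\epsilon$ of $\B Q_k^\epsilon$ in total variation. Since $M_1^2\le S$, Lemma~\ref{lem:S} gives $x_{k+1}\le8K^2x_k+\epsilon$.

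Suppose that the theorem fails. For every small $\delta$ there are then arbitrarily small $\epsilon$ for which the sequence $x_k$ exceeds $\delta$. Just before it first does so, $x_k\in[\delta/(16K^2),\delta]$. A subsequential limit as $\epsilon\to0$ gives an admissible law $Q_\delta$ with $0<x\le\delta$ and $\B Q_\delta\succeq Q_\delta$.

The function $(m,h)\mapsto m^2/(1+gh)$ is convex, so $\langle\nu^+,\nu\rangle\ge\langle\nu,\nu\rangle\ge x^2$ for this law. Proposition~\ref{prop:step} gives
\[
1\le\rho+4K^6D+128K^6\delta .
\]
As $\delta\to0$, every limit point of $Q_\delta$ has the form $\delta_0\otimes\mu'$ with $\B\mu'\succeq\mu'\succeq\mu$. Then $\mu'\preceq\B^k\mu'\preceq\B^k\mu_\pm\to\mu$, so $\mu'=\mu$. Hence $D\to0$ by continuity of $\B$, and $\rho\ge1$, a contradiction. \qed

\section{Recovery Above the Threshold}\label{app:C}

Condition on the labels and on any pieces already examined. A new piece with rate $p$ then has independent edges. Their probabilities are $p\mathbf P_{ij}(1+O(1/n))$, except that they vanish on edges already seen.

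\subsection{Spectral Compression}

\begin{lemma}\label{lem:comp}
Let $\mathbf v$ be $\bm\sigma$ or $\mathbf z$, let $C_0\ge1$, and put $c=1/(16C_0)$. There is $\delta>0$ with the following property. Let $\mathbf W$ be computed without the pieces $\mathbf A_r$, and let $\mathcal E$ be the event
\begin{equation}\label{eq:three}
\mathbf v^\top\mathbf W\mathbf v>n/2,\qquad\|\mathbf W\mathbf v\|^2<C_0n,\qquad\|\mathbf W\|_F^2<\delta n/16 .
\end{equation}
Then the output of Algorithm~\ref{alg:1} satisfies $|\mathbf w^\top\mathbf v|\ge cn/24$ with probability at least $\mathbb P(\mathcal E)/6-o(1)$.
\end{lemma}

\begin{proof}
On $\mathcal E$ we have $\rk\bm\Pi_0\le\delta n$ and $n/2<\|\bm\Pi_0\mathbf v\|\sqrt{C_0n}+n/4$. So $\|\bm\Pi_0\mathbf v\|^2\ge cn$.

Let $\bar{\mathbf P}=(\bm1\bm1^\top+\theta\bm\sigma\bm\sigma^\top+\eta\mathbf z\mathbf z^\top)/n$. In round $r$, condition on the labels and the past. We may assume that at most $dn$ edges have been seen, since the whole graph has more with probability $o(1)$. For orthogonal projections $\mathbf U,\mathbf V$ determined by the conditioning,
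\begin{equation}\label{eq:frob}
\E\Big\|\mathbf U\Big(\frac{\mathbf A_r}{d\varepsilon2^{-r}}-\bar{\mathbf P}\Big)\mathbf V\Big\|_F^2\le\frac{C2^r}n\,\rk\mathbf U\,\rk\mathbf V ,
\end{equation}
where $C$ depends only on $d$ and $\varepsilon$. Indeed, the entries above the diagonal are independent with variance $O(2^r/n)$, and $\sum_{i,j}\mathbf U_{ii}\mathbf V_{jj}=\rk\mathbf U\,\rk\mathbf V$. The bias is $O(1/n)$ in $O(n)$ entries and $O(1/n^2)$ in the others, so its squared Frobenius norm is $O(1/n)$.

Write $\mathbf M_r=\mathbf S+\mathbf N$ with $\mathbf S=\bm\Pi_{r-1}\bar{\mathbf P}\bm\Pi_{r-1}$. Let $\mathbf V$ project onto the range of $\mathbf S$, which has dimension at most three. Put $\delta_r=\rk\bm\Pi_r/n$. By \eqref{eq:frob} and Markov's inequality, there is $C_1\geq1$, independent of $\delta$, such that with conditional probability at least $1-2^{-r-1}$,
\[
\|\mathbf N\|_F^2\le C_116^r\lambda_r^2\,\delta_{r-1}^2n,\qquad\|\mathbf N\mathbf V\|_F^2\le C_116^r\lambda_r^2\,\delta_{r-1}.
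\]
The failure probabilities sum to at most $1/2$. Assume that no round fails.

By Weyl's inequality, $\rk\bm\Pi_r\le3+\|\mathbf N\|_F^2/\lambda_r^2$. Hence $t_r=C_116^{r+2}\delta_r$ satisfies $t_r\le\iota_n+t_{r-1}^2$, where $\iota_n=(\log n)^{O(1)}/n$. Choose $\delta=1/(1024C_1)$, so that $t_0\le1/4$. Induction gives $2t_r\le\max(4\iota_n,2^{-2^r})$ for large $n$. The rank before the last round is therefore $(\log n)^{O(1)}$. After it, the rank is at most $3+o(1)$, hence at most three.

Since $t_{r-1}\le1$, we also have $\|\mathbf N\mathbf V\|\le\lambda_r$. The discarded projection $\bm\Pi'=\bm\Pi_{r-1}-\bm\Pi_r$ satisfies $\|\bm\Pi'\mathbf M_r\|\le\lambda_r$. The three terms of $\bar{\mathbf P}$ are positive semidefinite, so
\[
\min(\theta,\eta)\frac{\|\bm\Pi'\mathbf v\|^2}n\le\|\bm\Pi'\mathbf S\bm\Pi'\|\le\|\bm\Pi'\mathbf S\mathbf V\|\le\|\bm\Pi'\mathbf M_r\|+\|\mathbf N\mathbf V\|\le2\lambda_r .
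\]
Summing over $r$, the final projection of $\mathbf v$ has squared norm at least $cn/2$.

With probability at least $1/3$, the chosen unit vector $\mathbf e$ has $|\mathbf e^\top\mathbf v|\ge\sqrt{cn/6}$. After scaling, this inner product is at least $cn/12$. Clipping changes it by at most the squared norm of the scaled vector, which is $cn/24$.
\end{proof}

\subsection{Moments of the Path Weights}

\begin{lemma}\label{lem:mom}
Suppose that $\lambda=d'\theta^2\kappa(\mu_R)>1$. On the limiting tree of $G_0$, define $\mathbf W_{oj}$ for $j$ at depth $k$ as in Algorithm~\ref{alg:2}, without the size restriction. Then
\[
\E\sum_j\sigma_o\sigma_j\mathbf W_{oj}=1,\qquad
\E\sum_j\mathbf W_{oj}^2\le K\lambda^{-k},\qquad
\E\Big(\sum_j\mathbf W_{oj}\sigma_j\Big)^2\le\frac{K^6\lambda}{\lambda-1}.
\]
\end{lemma}

\begin{proof}
Write $\Lambda_l=\Lambda_l(\mu_R)$. By the Mecke formula, the expected sum of a function over paths of length $k$ is $d'^k$ times its integral against the density
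\[
\prod_{l=1}^{k}(1+\theta\sigma_{l-1}\sigma_l+\eta z_{l-1}z_l)\prod_{l=0}^k(1+z_lH_l).
\]
Under the reference measure all variables are independent, the labels are uniform, and $H_l\sim\mu_R$. Averaging this density over the labels gives $L$. Averaging it after multiplication by $\sigma_0\sigma_k$ gives $\theta^k$. So the first expectation is $1$. The second is $[(d'\theta^2)^k\Lambda_{k+1}]^{-1}$, which is at most $K\lambda^{-k}$ by \eqref{eq:sandwich}.

For the third, take $j\ne j'$ whose paths separate at depth $l<k$. Given the tree, covariates and records, $\sigma_j\sigma_{j'}$ has mean $\prod\theta/(1+\eta zz')>0$, where the product runs over the edges between $j$ and $j'$. We may therefore replace the weights by upper bounds. By \eqref{eq:cut},
\[
\frac1{L(H_0,\dots,H_k)}\le\frac{K^2}{L(H_0,\dots,H_{l-1})\,L(H_{l+1},\dots,H_k)} .
\]
This removes the message at the branch point. The remaining messages on the common trunk and the two branches come from disjoint subtrees.

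Apply the Mecke formula to the union of the two paths, which has $2k-l$ edges. Averaging its density times $\sigma_j\sigma_{j'}$ over the labels gives $\theta^{2(k-l)}L(H_0,\dots,H_{l-1})$. By \eqref{eq:sandwich}, these pairs contribute at most
\[
\frac{K^4\,d'^{\,2k-l}\,\theta^{2(k-l)}\Lambda_l\Lambda_{k-l}^2}{(d'\theta)^{2k}\Lambda_{k+1}^2}\le K^6\lambda^{-l}.
\]
Sum over $l<k$ and add the diagonal terms.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(i)}

Let $\mu^{(d')}$ be the law $\mu$ at degree $d'$. We claim that $\mu^{(d')}\to\mu$ as $d'\uparrow d$. If $\omega=\delta_0$ and $s\le1$, all these laws are $\delta_0$. Otherwise, every limit point is a fixed point at degree $d$ with second moment at least $\max(\int v^2d\omega,1-1/s)>0$, so it equals $\mu$ by Theorem~\ref{thm:YP}. By continuity of $\kappa$, we can fix $\varepsilon$ so small that $d'\theta^2\kappa(\mu^{(d')})>1$, and also $d'\eta^2>1$ if $s>1$.

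\emph{Case 1: $\omega\ne\delta_0$ or $s\le1$.} Here $\mu_R\to\mu^{(d')}$ as $R\to\infty$. If $\omega\neq\delta_0$ this follows from Theorem~\ref{thm:YP}, since $\B\delta_0=\omega$, and otherwise it is trivial. Choose the constants in the following order.
\begin{enumerate}
\item Choose $R$ so that $\lambda>1$.
\item Put $C_0=2K^6\lambda/(\lambda-1)$, and take $c$ and $\delta$ from Lemma~\ref{lem:comp}.
\item Choose $k$ so that $K\lambda^{-k}<\delta/16$.
\item Choose $n_0$ so that the first expectation in Lemma~\ref{lem:mom}, restricted to regular roots, exceeds $1/2$. This is possible by dominated convergence, and the restriction can only decrease the other two expectations.
\end{enumerate}
After division by $n$, the three quantities in \eqref{eq:three} with $\mathbf v=\bm\sigma$ are vertex averages of bounded local functions. They converge in probability to the restricted expectations. So $\mathbb P(\mathcal E)\to1$, and Algorithm~\ref{alg:2} achieves weak recovery by Lemma~\ref{lem:comp}.

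\emph{Case 2: $\omega=\delta_0$ and $s>1$.} Apply the preceding argument with $(\bm\sigma,\theta)$ and $(\mathbf z,\eta)$ exchanged, $R=0$, and $\lambda=d'\eta^2$. It shows that Step~1 of Algorithm~\ref{alg:3} gives $|\mathbf w^\top\mathbf z|\ge4\gamma n$ with probability at least $1/6-o(1)$, for some constant $\gamma>0$. This defines $\gamma$.

Put $\gamma_\sigma=\widehat{\mathbf z}^\top\bm\sigma/n$ and $\gamma_z=\widehat{\mathbf z}^\top\mathbf z/n$. With high probability $\sum_j\widehat z_j=o(n)$ and $\gamma_z=\xi\,\mathbf w^\top\mathbf z/(2n)+o(1)$. Hence, for each fixed $\varepsilon'>0$, the event $|\gamma_z-\gamma|\le\varepsilon'$ has probability bounded away from zero.

Condition on the labels, on $G_0$, on the pieces used in Step~1, and on $\widehat{\mathbf z}$. Outside an event of probability $o(1)$, the manufactured records on any bounded set of vertices are asymptotically independent, uniformly over such sets, with
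\[
\mathbb P(Y_i=\pm\eta\gamma)=\tfrac12\varepsilon de^{-\varepsilon d}\big(1\pm(\theta\gamma_\sigma\sigma_i+\eta\gamma_zz_i)\big)+o(1).
\]
When $\gamma_\sigma=0$ and $\gamma_z=\gamma$, this is a covariate record with a fixed law $\omega'\ne\delta_0$. Adding such a record increases $\mu^{(d')}$ in the convex order, so it does not decrease $\kappa$. We can thus choose $R,c,k,n_0$ for $\omega'$ as in Case~1.

The inequalities in \eqref{eq:three} are strict, and the local functions are bounded and involve at most $n_0$ records each. By a conditional Chebyshev bound, there is $\varepsilon'>0$ such that \eqref{eq:three} still holds with high probability on the event $\{|\gamma_\sigma|\le\varepsilon',\ |\gamma_z-\gamma|\le\varepsilon'\}$.

Consequently $\mathbb P(|\gamma_\sigma|>\varepsilon')+\mathbb P(\mathcal E)$ is bounded away from zero. On the first event, $\widehat{\mathbf z}$ is itself correlated with $\bm\sigma$. On the second, Lemma~\ref{lem:comp} applies to the output of Algorithm~\ref{alg:2}. A random choice between the two therefore achieves weak recovery.

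The algorithms use a bounded number of paths per vertex and $O(\log\log n)$ spectral decompositions, so they run in polynomial time. \qed

\end{document}
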